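# Precision Matrix Estimation with Strong and Weak Edges: A Polynomial-Time Algorithm and a Low-Degree Barrier at Sample Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral norm estimation of a well-conditioned $d\times d$ Gaussian precision matrix with at most $s$ nonzero entries per row, from $n\le d^2$ observations. Some entries may be too weak to detect, and $\omega\le1$ bounds their $\ell_1$ mass in each row. Existing bounds for general graphs need $n\gtrsim s^2$ in the worst case. We give a polynomial-time estimator with error $O(\sqrt{(s+\log d)/n}+\omega)$ once $n\gtrsim s^{3/2}\log^3d$. For every small $\varepsilon>0$, we also construct models with $n\ge s^{3/2-\varepsilon}$ and $\omega\to0$ in which low-degree polynomials and efficient statistical query algorithms cannot distinguish precision matrices a constant distance apart. The obstacle is computational: an inefficient estimator is consistent whenever $n\gg s\log^4d$ and $\omega\to0$.

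## 1 INTRODUCTION

A Gaussian graphical model describes a vector distributed as $N_d(0,\Sigma)$ through the support of its precision matrix $\Theta=\Sigma^{-1}$. When $\Theta$ has $s$ nonzero entries per row, the usual spectral norm rate is $s\sqrt{\log d/n}$, which is minimax under standard growth conditions [5].

Faster rates are possible when the magnitudes of the entries are taken into account. Call an entry *strong* if its magnitude exceeds a large multiple of $\sqrt{\log d/n}$, and *weak* otherwise. For node-wise regression with a nonconvex penalty, Wang, Ren and Gu [16] give the bound

$$\sqrt{\frac{s\,s_1}{n}}+\sqrt{\frac{s\,s_2\log d}{n}}+\sqrt{\frac{\log d}{n}},\tag{1.1}$$

where each row has at least $s_1$ strong entries and $s_2=s-s_1$.

The middle term couples the two kinds of entries. Discarding the weak entries costs at most their row $\ell_1$ mass $\omega\lesssim s_2\sqrt{\log d/n}$. However, omitted weak neighbors also bias the regression coefficients of the strong ones. This suggests a question: *how many observations does an efficient estimator need before the weak edges cost no more than their own mass?*

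We give three results for well-conditioned matrices with $\omega\le1$ and $n\le d^2$.

- In polynomial time, order $s^{3/2}\log^3d$ observations suffice (Theorem 4.2).
- With unlimited computation, order $s\log^4d$ observations suffice, at the price of logarithmic factors in the stochastic error (Theorem 4.3).
- Low-degree polynomials and efficient statistical query algorithms fail in the worst case with $s^{3/2-\varepsilon}$ observations (Theorem 4.4).

The gap needs both kinds of edges. It disappears if all edges are strong or all are weak.

Section 2 fixes notation, Section 3 describes the estimator, Section 4 states the results and compares them with earlier work, and Section 5 concludes. Proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

### 2.1 Notation

Put $\ell=\sqrt{\log d/n}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|A\|_F$ for the Frobenius norm, and $\|A\|_1$ for the largest column $\ell_1$ norm. The $j$th column of $\Theta$ is $\theta_j$. The projection onto the coordinates in $S$ is $\Pi_S$, and $\circ$ is the entrywise product.

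A *mask* is a symmetric 0–1 matrix $M$ with unit diagonal whose column supports $S_j$ have size at most $2s$. Write $\mathcal M(A)=M\circ A$. Since $\sum_j\|u_{S_j}\|^2\le2s\|u\|^2$,

$$A=\mathcal M(A)\quad\Longrightarrow\quad\|A\|\le\sqrt{2s}\,\max_j\|Ae_j\|.\tag{2.1}$$

### 2.2 Restricted Models of Computation

The *degree-$p$ advantage* between two laws $\mathbb P_0,\mathbb P_1$ of the whole sample is the supremum of $|\mathbb E_1f-\mathbb E_0f|/\sqrt{\operatorname{Var}_0f}$ over nonconstant polynomials $f$ of degree at most $p$. A vanishing advantage at superlogarithmic degree is standard evidence of hardness; see [17] for its scope and limitations.

A *statistical query algorithm* [7] adaptively submits functions $\phi:\mathbb R^d\to[0,1]$. If $\phi$ has mean $\bar\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\bar\phi(1-\bar\phi)/n}\}$ of $\bar\phi$.

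## 3 NEIGHBORHOOD SELECTION WITH CONFOUNDER SCREENING

### 3.1 The Effect of Weak Edges

For any matrix $P$,

$$\Pi_{S_j}\theta_j=\Pi_{S_j}Pe_j+D\theta_j,\qquad D=\Pi_{S_j}(I-P\Sigma).$$

Suppose $\theta_j$ has $\ell_1$ mass $O(\omega)$ outside $S_j$. By (2.1), ignoring the columns of $D$ outside $S_j$ with squared norm below $1/s$ costs $O(\omega)$ in spectral norm. Estimating a column of $D$ has squared error about $s/n$, but its squared norm can be tested at the finer scale $\sqrt s/n$. The requirement $\sqrt s/n\lesssim1/s$ gives the exponent $3/2$. Our estimator keeps the columns that pass this test and expands their contribution recursively.

### 3.2 The Proposed Estimator

Let the eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, with $\kappa>1$ known. Set $\rho=1-1/(2\kappa^2)$ and $R=\lceil6\kappa^2\log d\rceil$, so that $\rho^R\le d^{-3}$. Let $\lambda=A_0\ell$, and let $A_0,b\ge1$ be large constants depending on $\kappa$.

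**1. Selection.** Let $X$ contain the first $n_1=\lfloor n/2\rfloor$ observations. For each $j$, start from $U=\emptyset$ and repeat $\lceil\log_2(4s)\rceil$ times:

$$\widehat\beta_j\in\arg\min_\beta\frac{\|X_{*j}-X_{*\setminus j}\beta\|^2}{2n_1}+\lambda\|\beta_{U^c}\|_1,\qquad U\leftarrow\{i:|\widehat\beta_{j,i}|\ge b\lambda\}.$$

This is Zhang's multistage relaxation of the capped-$\ell_1$ penalty [18]. Next minimize $\max_j\sum_{i\ne j}(1-\Lambda_{ij})\widehat\beta_{j,i}^2$ over symmetric $\Lambda\in[0,1]^{d\times d}$ with unit diagonal and row sums at most $s$. Define the mask $M_{ij}=\mathbb 1\{\Lambda_{ij}\ge1/2\}$.

**2. Pilot.** Let $\widehat\sigma_j^2$ be the mean squared residual of regression $j$. Let $\check\theta_j$ have $j$th entry $\widehat\sigma_j^{-2}$ and remaining entries $-\widehat\sigma_j^{-2}\widehat\beta_j$. Let $P_0$ minimize $\max_j\|Pe_j-\check\theta_j\|$ over symmetric $P$ with $\|P\|\le\kappa$. Put $P_r=I/\kappa$ for $r\ge1$.

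**3. Screening.** Given sets $L_j^r$ and matrices $\Sigma_r$, define

$$B_j^0=\Pi_{S_j},\qquad D_j^r=B_j^r(I-P_r\Sigma_r),\qquad B_j^{r+1}=D_j^r\Pi_{L_j^r}.\tag{3.1}$$

A *replica* evaluates (3.1) with each $\Sigma_r$ equal to the sample covariance of a previously unused batch, shared by all $j$. For $r=0,\dots,R-1$ in turn, compute two replicas $D',D''$ of $D_j^r$ from batches of size $n_0=\lfloor n/(8R^2)\rfloor$, and set

$$L_j^r=S_j\cup\{l:\langle D'e_l,D''e_l\rangle\ge\rho^{2r}/s\}.$$

**4. Estimation and symmetrization.** Compute a final replica $\widehat B_j^r$, using $\lfloor n/(8(r+1)^2)\rfloor$ observations for $\Sigma_r$. Let $\widehat\Theta$ be the symmetric part of the matrix with columns $\sum_{r<R}\widehat B_j^rP_re_j$.

The procedure uses at most $n$ observations. It consists of polynomially many matrix products and linear, convex quadratic or semidefinite programs.

## 4 THEORETICAL RESULTS

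### 4.1 Assumptions

Fix $a\ge3\kappa bA_0$. Let $\mathcal U(s,\omega)$ be the class of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$, at most $s$ nonzero entries per row, and

$$\max_j\sum_{i\ne j}|\Theta_{ij}|\,\mathbb 1\{|\Theta_{ij}|<a\ell\}\le\omega.$$

Unlike [16], we do not bound $\|\Theta\|_1$. A constant bound would allow only $O(1/\ell)$ strong entries per row and would exclude the regime studied here.

**Assumption 4.1.** We observe $n$ independent $N_d(0,\Theta^{-1})$ vectors, where $\Theta\in\mathcal U(s,\omega)$, $\omega\le1$, $d\ge3$ and $n\le d^2$.

Constants $c,C$ depend only on $\kappa$ and $a$, and in Theorem 4.4 also on $\varepsilon$. The estimators use $s$ and $\kappa$, but neither $\omega$ nor the graph.

### 4.2 Main Theory

**Theorem 4.2 (Polynomial Time).** Under Assumption 4.1, if $n\ge Cs^{3/2}\log^3d$, then with probability at least $1-C/d$,

$$\|\widehat\Theta-\Theta\|\le C\Big(\sqrt{\frac{s+\log d}{n}}+\omega\Big).$$

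The next result is the statistical benchmark. We have not optimized its logarithms.

**Theorem 4.3 (Unlimited Computation).** Under Assumption 4.1, if $n\ge Cs\log^4d$, some estimator has spectral norm error at most $C(\sqrt{s\log^4d/n}+\omega)$ with probability at least $1-C/d$.

**Theorem 4.4 (Computational Barrier).** Fix $\varepsilon\in(0,1/2)$ and let $c_0=(1-1/\kappa)^2/32$. There is a sequence of parameters with $s\to\infty$ and

$$s^{3/2-\varepsilon}\le n\le d\le s^3,\qquad\omega\le e^{-c\sqrt{\log s}},\qquad p\ge e^{c\sqrt{\log s}},$$

along which the following hold.

1. There are a fixed $\Theta_0$ and a random $\Theta_1$, both in $\mathcal U(s,\omega)$ and always satisfying $\|\Theta_1-\Theta_0\|\ge2c_0$, such that the degree-$p$ advantage between $N(0,\Theta_0^{-1})^{\otimes n}$ and $\mathbb E\,N(0,\Theta_1^{-1})^{\otimes n}$ tends to zero.
2. No algorithm making at most $e^p$ queries to $\mathrm{VSTAT}(n)$ has error below $c_0$ with probability at least $2/3$ for every $\Theta\in\mathcal U(s,\omega)$ and every valid oracle.

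Along this sequence, the error in Theorem 4.3 tends to zero, and $p$ exceeds every power of $\log d$.

Neither kind of edge is hard alone. If $\omega=0$, the matrix $T_1(0)$ of Appendix C is computable in polynomial time and satisfies the bound of Theorem 4.3. If all off-diagonal entries are weak, the diagonal matrix of reciprocal sample variances has error $O(\omega+\ell)$, because $0\le\Theta_{jj}-1/\Sigma_{jj}\le\kappa\omega^2$.

### 4.3 Comparisons with Existing Estimators

First, with at most $s_2$ weak entries per row we may take $\omega=as_2\ell$. Under its hypotheses, Theorem 4.2 replaces (1.1) by

$$\sqrt{(s+\log d)/n}+s_2\sqrt{\log d/n}.$$

This is never larger in order, and it can vanish when $n\ll s^2$, whereas (1.1) cannot. Our sample size condition is more restrictive than $n\gtrsim s^2\log d$ only when $s\lesssim\log^4d$.

Second, Sun, Tan, Liu and Zhang [13, Theorem 3.8] obtain the rate $\|M^*\|/\sqrt n+\ell$, where $M^*$ is the support pattern of $\Theta$. They assume that every edge is strong and that $n\gtrsim(|E|+s^2)\log d$, where $|E|$ is the number of edges. The capped-$\ell_1$ bounds of [11, 14] charge weak entries by their mass, as we do, but charge $\ell$ for every strong entry.

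Finally, several ingredients come from elsewhere. The screening step resembles double selection [3], and (3.1) is a higher-order bias correction in the spirit of [12]. Decoupling and flat test vectors were used for masked covariances in [9]. Appendix C combines the debiasing identity of [8] with the minimax selection principle of Cui and Tchetgen Tchetgen [6]. In Appendix D, the determinant expansion follows spiked Wishart calculations [1], and the passage to statistical queries follows [4].

## 5 CONCLUSIONS

For well-conditioned sparse precision matrices, the bias that weak edges induce on strong edges can be reduced to the order of their own mass with nearly $s$ observations. Our efficient procedure needs nearly $s^{3/2}$, and two restricted models of computation fail below that exponent. Theorem 4.4 is unconditional in those models, but it is not a lower bound for all polynomial-time algorithms. A reduction from a standard average-case problem remains open.

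## A AUXILIARY LEMMAS

"With high probability" (w.h.p.) means with probability at least $1-Cd^{-8}$. Each proof intersects at most $Cd^6$ such events.

Let $X$ have $n'$ independent $N(0,\Sigma)$ rows, and let $\widehat\Sigma=X^\top X/n'$. We use three published facts.

- **(F1)** If $\Pi$ is a fixed orthogonal projection of rank $k$ and $k+\log d\le n'$, then w.h.p. $\|\Pi(\widehat\Sigma-\Sigma)\Pi\|\le C\sqrt{(k+\log d)/n'}$. Also, $\|X\Pi\|\le\sqrt\kappa(\sqrt{n'}+\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [15, Corollary 5.35].
- **(F2)** With probability at least $1-Ce^{-cn'}$, every $v$ satisfies $\|Xv\|/\sqrt{n'}\ge c\|v\|-C\sqrt{\log d/n'}\,\|v\|_1$ [10].
- **(F3)** If $\Xi$ has independent standard Gaussian entries, then $\mathbb E\|\mathcal M(\Xi)\|\le C\sqrt{s+\log d}$ [2].

**Lemma A.1.** Suppose Assumption 4.1 holds and $n\ge Cs\log d$. Let $W=\Theta-\mathcal M(\Theta)$, with columns $w_j$. With probability at least $1-C/d$,

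$$\|W\|\le\|W\|_1\le C_1\omega,\qquad\max_j\|w_j\|^2\le C\omega\ell,\qquad\max_j\|(P_0-\Theta)e_j\|\le C\sqrt s\,\ell.$$

*Proof.* Fix $j$ and write $X_{*j}=Y\beta^*+\epsilon$, where $Y=X_{*\setminus j}$, $\beta^*=-\Theta_{\setminus j,j}/\Theta_{jj}$, and $\epsilon$ is independent of $Y$. Let $S=\{i\ne j:|\Theta_{ij}|\ge a\ell\}$. Obtain $\beta^\circ$ by adding to $\beta^*$ the least squares coefficients of $\epsilon$ on $Y_{*S}$.

The vector $z=Y^\top(X_{*j}-Y\beta^\circ)/n_1$ vanishes on $S$. Conditional Gaussian tail bounds and (F1) give, w.h.p.,

$$\|z\|_\infty\le\lambda/2,\qquad\|\beta^\circ-\beta^*\|_\infty\le\lambda,\qquad\|Y(\beta^\circ-\beta^*)\|\le C\sqrt{s\log d}.$$

In particular, $|\beta_i^\circ|\ge\max\{2b\lambda,|\beta_i^*|/2\}$ on $S$.

Consider a stage with $|U|\le2s$, and put $\Delta=\widehat\beta_j-\beta^\circ$. Optimality gives

$$\frac{\|Y\Delta\|^2}{2n_1}\le\frac\lambda2\|\Delta_{S^c}\|_1+\lambda\big(\|\beta^\circ_{U^c}\|_1-\|(\widehat\beta_j)_{U^c}\|_1\big).\tag{A.1}$$

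With $J=U\cup\operatorname{supp}\beta^*$, the right side is at most $\frac\lambda2(3\|\Delta_J\|_1-\|\Delta_{J^c}\|_1)$. Hence $\|\Delta\|_1\le4\sqrt{3s}\|\Delta\|$, and (F2) yields

$$c\|\Delta\|^2\le\|Y\Delta\|^2/n_1\le Cs\lambda^2.\tag{A.2}$$

The right side of (A.1) is also at most $\lambda\|\Delta_{U\triangle S}\|_1+2\lambda\|\beta^*_{S^c}\|_1$. Therefore

$$\|\Delta\|^2\le C(\lambda^2|U\triangle S|+\lambda\omega).\tag{A.3}$$

These constants do not depend on $b$. For large $b$, (A.2) shows that the updated set $U'$ has size at most $2s$. Every $i\in U'\triangle S$ either has $|\Delta_i|\ge b\lambda/2$, or lies outside $S$ and has $|\beta_i^*|\ge b\lambda/2$. So (A.3) gives

$$|U'\triangle S|\le\tfrac12|U\triangle S|+C\omega/\lambda.$$

Before the last stage, $|U\triangle S|\le\frac12+C\omega/\lambda$. Being an integer, it is at most $2C\omega/\lambda$. The last stage thus has $\|\Delta\|^2\le C\omega\ell$.

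The support pattern of $\Theta$ is a feasible $\Lambda$, and its objective value is at most $C\omega\ell$. Rounding at most doubles the objective. Hence $\widehat\beta_j$, then $\beta^\circ$, and then $\beta^*$ have squared norm at most $C\omega\ell$ outside $S_j$. This bounds $\|w_j\|^2$, and

$$\|w_j\|_1\le\omega+\|w_j\|^2/(a\ell)\le C_1\omega.$$

Symmetry gives $\|W\|\le\|W\|_1$.

Finally, (A.2) and concentration of $\|\epsilon\|$ give $\|\widehat\beta_j-\beta^*\|+|\widehat\sigma_j-\Theta_{jj}^{-1/2}|\le C\sqrt s\,\ell$. Thus $\|\check\theta_j-\theta_j\|\le C\sqrt s\,\ell$. Since $\Theta$ is feasible in Step 2, the last claim follows. ∎

From now on we condition on the first half of the sample and on these conclusions.

Call a set $\mathcal F$ of matrices *admissible* if its members have spectral norm at most one and, for each $j$, their $j$th columns lie in the absolutely convex hull of at most $2d$ fixed vectors $f_{jl}$ of norm at most one.

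**Lemma A.2.** Let $n'\ge C(s+\log d)$. Fix a matrix $T$ with columns $t_j$, and matrices $B_j=\Pi_{S_j}B_j$, all of norm at most one. Let $N$ have columns $B_j(\widehat\Sigma-\Sigma)t_j$. Then w.h.p.

$$\|N\|\le C\sqrt{(s+\log d)/n'}.\tag{A.4}$$

For fixed admissible $\mathcal F$, w.h.p.

$$\sup_{F\in\mathcal F}\Big(\|\mathcal M(N^\top\Sigma F)\|+\|\mathcal M(T^\top(\widehat\Sigma-\Sigma)F)\|\Big)\le C\sqrt{s\log^3d/n'}.\tag{A.5}$$

*Proof.* By Markov's inequality, it suffices to bound $L^p$ norms for $p=8\log d$. For an independent copy $X'$, the matrices $X^\top X-X'^\top X'$ and $X^\top X'+X'^\top X$ have the same law. By Jensen's inequality, we may replace $\widehat\Sigma-\Sigma$ by $X^\top X'/n'$ at the cost of a factor two. Write $N'$ for the resulting version of $N$.

Condition on $X$ and put

$$\tau=\frac C{n'}\max_j\big(\|XB_j^\top\|+\|XT\Pi_{S_j}\|\big).$$

By (F1), $\|\tau\|_{L^p}\le C/\sqrt{n'}$. If $A$ has columns $a_j$ and $Y$ has columns $XB_j^\top a_j$, then $\langle A,N'\rangle=\langle Y,X'T\rangle/n'$. This has conditional variance at most $\tau^2\|A\|_F^2$.

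Since $N'=\mathcal M(N')$, adding an independent centered Gaussian matrix to $N'$ produces the law of $\tau\mathcal M(\Xi)$. Jensen's inequality, (F3) and Gaussian concentration prove (A.4).

For (A.5), let $G$ be either $N'^\top\Sigma$ or $T^\top X^\top X'/n'$. In both cases,

$$\operatorname{Var}(\langle A,GF\rangle\mid X)\le\tau^2\|A\|_F^2\|F\|^2\quad\text{for all }F\text{ and all }A=\mathcal M(A).$$

The variable $\Psi(A)=\sup_{F\in\mathcal F}|\langle A,GF\rangle|$ is at most $\sum_j\max_l|a_j^\top Gf_{jl}|$. Its conditional mean is therefore at most $C\tau\sqrt{\log d}\sum_j\|a_j\|$. It has Gaussian concentration at scale $\tau\|A\|_F$.

Call a unit vector *flat* if its nonzero entries have equal magnitude. Let $A=\mathcal M(uv^\top)$, where $u,v$ are flat and the larger support has size $k$. Then $\sum_j\|a_j\|\le\sqrt{2s}$ and $\|A\|_F^2\le2s/k$. There are at most $(3d)^{2k}$ such pairs. A union bound shows that the maximum of $\Psi(A)$ over all flat pairs has conditional $L^p$ norm at most $C\tau\sqrt{s\log d}$.

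A unit vector with ordered magnitudes $u_1^*\ge u_2^*\ge\cdots$ is a combination of flat vectors with total weight $\sum_ku_k^*(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log d}$. Applying this to both test vectors proves (A.5). ∎

## B PROOF OF THEOREM 4.2

Fix $j$ and omit it from the notation where possible. Let $\bar B^r,\bar D^r$ denote (3.1) with every $\Sigma_r=\Sigma$. Put $\rho_1=1-3/(4\kappa^2)<\rho$. Since $\bar D^0=\Pi_{S_j}(\Theta-P_0)\Sigma$ and $\|I-\Sigma/\kappa\|\le1-\kappa^{-2}$, Lemma A.1 gives

$$\|\bar B^r\|\le C\rho_1^r,\qquad\|\bar D^r\|_F\le C\rho^rs\ell.\tag{B.1}$$

The sample size condition makes $n_0/(s^{3/2}\log d)$ at least a large constant.

**Accuracy of a replica.** Suppose the sets already chosen have size at most $cn_0$, for a small $c$. By (F1), w.h.p. each factor $\Pi_{L^{k-1}}(I-\widehat\Sigma_k/\kappa)\Pi_{L^k}$ has norm at most $\rho_1$, and the first factor has bounded norm. Thus a replica satisfies $\|\widehat B^r\|\le C\rho_1^r$.

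For a fixed vector $z$, put $z_r=z$ and $z_k=\Pi_{L^k}(I-\widehat\Sigma_{k+1}/\kappa)z_{k+1}$ for $k<r$. Telescoping gives

$$(\widehat D^r-\bar D^r)z=-\sum_{k=0}^r\bar B^kP_k(\widehat\Sigma_k-\Sigma)z_k.$$

Here $z_k$ is independent of $\widehat\Sigma_k$, and w.h.p. $\|z_k\|\le\rho_1^{r-k}\|z\|$. Let $n_*$ be the smallest batch size involved. Applying (F1) to each term and using $(r+1)\rho_1^r\le C\rho^r$, we obtain for fixed $y$, w.h.p.,

$$|y^\top(\widehat D^r-\bar D^r)z|\le C\rho^r\|y\|\|z\|\sqrt{\log d/n_*}.\tag{B.2}$$

**Screening.** Let $\zeta',\zeta''$ be the errors of the two replicas of $\bar D^re_l$. They are independent and supported on $S_j$. Applying (B.2) to coordinate vectors gives $\|\zeta''\|\le C\rho^r\sqrt{s\log d/n_0}$. Applying it with $y=\zeta''$ then gives

$$|\langle\zeta',\zeta''\rangle|\le C\rho^{2r}\sqrt s\,\log d/n_0.$$

Put $x=\sqrt s\,\rho^{-r}\|\bar D^re_l\|$. Using also $y=\bar D^re_l$, we find

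$$\big|s\rho^{-2r}\langle D'e_l,D''e_l\rangle-x^2\big|\le Cx\sqrt{\frac{s\log d}{n_0}}+\frac{Cs^{3/2}\log d}{n_0}\le\frac{x+1}8.$$

An index that fails the test therefore has $x\le2$, and one that passes has $x\ge1/2$. By (B.1),

$$\max_{l\notin L^r}\|\bar D^re_l\|\le\frac{2\rho^r}{\sqrt s},\qquad|L^r|\le2s+Cs^3\ell^2\le cn_0.\tag{B.3}$$

The second bound continues the induction, so (B.3) holds in every round.

**Error of the final replica.** Put $y_j^r=(I-P_r\Sigma)(I-\Pi_{L_j^r})\theta_j$. Since $\Sigma\theta_j=e_j$,

$$\widehat B_j^r\theta_j-\widehat B_j^{r+1}\theta_j=\widehat B_j^rP_re_j+\bar B_j^ry_j^r+(\widehat B_j^r-\bar B_j^r)y_j^r+\widehat B_j^rP_r(\widehat\Sigma_r-\Sigma)\Pi_{L_j^r}\theta_j.$$

Sum over $r<R$. The left side becomes $\Pi_{S_j}\theta_j-\widehat B_j^R\theta_j$, and the first terms on the right sum to our estimated column. We bound the three matrices whose $j$th columns are the remaining terms.

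1. We have $\bar B_j^ry_j^r=\bar D_j^r(I-\Pi_{L_j^r})w_j$. By (B.3), its norm is at most $C\rho^r\omega/\sqrt s$. By (2.1), the matrix has norm at most $C\rho^r\omega$.

2. The second matrix vanishes for $r=0$. Otherwise, $\|y_j^r\|\le C\sqrt{\omega\ell}$, and (B.2) at round $r-1$ bounds every entry by $Cr\rho^r\ell\sqrt{\omega\ell}$. The norm is at most
$$Cr\rho^rs\ell\sqrt{\omega\ell}\le Cr\rho^r(\omega+s^2\ell^3)\le Cr\rho^r\big(\omega+\sqrt{s/n}\big).$$

3. The matrix with columns $\Pi_{L_j^r}\theta_j$ differs from $\Theta$ by a matrix dominated entrywise by $|W|$, so its norm is at most $\kappa+C_1$. Also, $\widehat B_j^r$ is independent of $\widehat\Sigma_r$. By (A.4), the third matrix has norm at most $C(r+1)\rho^r\sqrt{(s+\log d)/n}$.

These bounds are summable over $r$. The columns $\widehat B_j^R\theta_j$ contribute at most $C\sqrt s\,\rho^R\le C\sqrt{s/n}$, and the entries outside the mask contribute $\|W\|\le C_1\omega$. Taking the symmetric part does not increase the error. ∎

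## C PROOF OF THEOREM 4.3

Split the second half of the sample into $2R+1$ batches of size $n'\asymp n/\log d$. For a matrix $V$ with $\mathcal M(V)=0$, run

$$T^0=V,\qquad T^{r+1}=T^r-\kappa^{-1}\mathcal M(\widehat\Sigma_rT^r-I),\qquad r<R.$$

Two runs on disjoint batches give affine maps $T_1(V)$ and $T_2(V)$. With $\widehat\Sigma$ computed from the last batch, define

$$\mathcal T_i=\{T_i(V):\|V\|_1\le C_1,\ \|T_i(V)\|\le2\kappa\},\qquad Q(T,T')=\mathcal M(T^\top+T'-T^\top\widehat\Sigma T').$$

Choose a matrix $\widetilde\Theta$ and $\widetilde T\in\mathcal T_1$ to minimize $\sup_{T'\in\mathcal T_2}\|Q(\widetilde T,T')-\widetilde\Theta\|$. The estimator is $\widetilde\Theta$, or $I$ if either set is empty.

By (F1), we may assume that for all $j,l,r$,

$$\|\Pi_{S_j}(I-\widehat\Sigma_r/\kappa)\Pi_{S_j}\|\le\rho,\qquad\|\Pi_{S_j}\widehat\Sigma_re_l\|\le2\kappa.$$

Column $j$ of $T_i(V)$ then has the form $f_{j0}+\sum_lV_{lj}f_{jl}$, where all $\|f_{jl}\|\le C$. Hence $\mathcal T_i$ and $\mathcal T_i-\Theta$ are constant multiples of admissible sets.

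Let $T_i^*=T_i(W)$. When $V=W$, the error in column $j$ is supported on $S_j$ and obeys

$$\xi^{r+1}=\Pi_{S_j}(I-\widehat\Sigma_r/\kappa)\Pi_{S_j}\xi^r-\kappa^{-1}\Pi_{S_j}(\widehat\Sigma_r-\Sigma)\theta_j.$$

Thus $T_i^*-\Theta=\sum_{r<R}N_r+E$, where $\|E\|_F\le C\sqrt d\,\rho^R\le C/n$. The matrix $N_r$ has columns $B_j(\widehat\Sigma_r-\Sigma)\theta_j$, where $B_j$ depends only on later batches and $\|B_j\|\le\rho^{R-1-r}$. Applying (A.4) conditionally gives

$$\|T_i^*-\Theta\|\le C\sqrt{(s+\log d)/n'}.$$

In particular, $T_i^*\in\mathcal T_i$.

Now use the identity

$$Q(T,T')-\mathcal M(\Theta)=-\mathcal M\big((T-\Theta)^\top\Sigma(T'-\Theta)\big)-\mathcal M\big(T^\top(\widehat\Sigma-\Sigma)T'\big).$$

Take $T=T_1^*$. Apply (A.5) to each $N_r$ conditionally on all other batches, and to the last term conditionally on both runs. The contribution of $E$ is at most $C\|E\|_F$. With $\delta=C\sqrt{s\log^4d/n}$, this argument and its transpose give

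$$\sup_{T'\in\mathcal T_2}\|Q(T_1^*,T')-\mathcal M(\Theta)\|\le\delta,\qquad\sup_{T\in\mathcal T_1}\|Q(T,T_2^*)-\mathcal M(\Theta)\|\le\delta.$$

The first inequality bounds the optimal value by $\delta$, so $\|\widetilde\Theta-Q(\widetilde T,T_2^*)\|\le\delta$. The second then yields $\|\widetilde\Theta-\Theta\|\le2\delta+C_1\omega$. ∎

## D PROOF OF THEOREM 4.4

We perturb the strong edges by a sparse matrix of constant norm. Weak edges cancel all but a low-rank part of its effect on the corresponding marginal distribution. Hidden permutations prevent the evidence for those weak edges from being pooled.

### D.1 Construction

Let $h\to\infty$ through the integers, and set

$$q=2^h,\quad m=q^h,\quad t=\lfloor\varepsilon h/20\rfloor,\quad p=2^t,\quad k=m^2,\quad n=\lfloor m^{3-\varepsilon}\rfloor,\quad d=mk+mk^2.$$

Index $\mathbb R^m$ by $\{1,\dots,q\}^h$, and let $E_i$ average over coordinate $i$. The projections

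$$F_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i,\qquad J\subseteq\{1,\dots,h\},$$

are mutually orthogonal, sum to $I$, and have rank $(q-1)^{|J|}$. Call a matrix *radial* if it has the form $\sum_Jf(|J|)F_J$.

Radial matrices have constant diagonal. They commute with each other and with the permutation matrix $O_\pi$ of any $\pi=(\pi_1,\dots,\pi_h)$ acting coordinatewise. A radial $F$ with $\|F\|\le1$ satisfies $|F_{vw}|\le\prod_i(\mathbb 1\{v_i=w_i\}+2/q)$. Therefore, with $\operatorname{fix}$ counting fixed points,

$$\sum_v|(FO_\pi)_{vv}|\le\prod_{i=1}^h(\operatorname{fix}(\pi_i)+2).\tag{D.1}$$

Let

$$A=\Big(\frac1h\sum_iE_i\Big)^t=\sum_J(1-|J|/h)^tF_J=A_\le+A_>,$$

where the sum is split at $|J|\le t$. Then $0\preceq A_>\preceq\eta I$, with $\eta=e^{-t^2/h}$. Both the row sparsity of $A$ and the rank of $A_\le$ equal

$$r=\sum_{i\le t}\binom hi(q-1)^i\le(hq)^t\le m^{\varepsilon/10}.$$

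Put $\gamma=(1-1/\kappa)/4$, $\mu=\sqrt{\gamma\eta}$ and $\Omega=I+\gamma A_>/\eta$. Let $A_{\rm sp}$ be the 0–1 support pattern of $A$, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $k/2$. Define

$$\Gamma=2a\ell\,A_{\rm sp}\otimes H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Theta_0=\begin{pmatrix}I+\Gamma&0\\0&\Omega^{-1}\otimes I_{k^2}\end{pmatrix}.$$

Draw the following independently and uniformly:

- sign vectors $u_v\in\{\pm1\}^{k/2}$, one for each $v\in\{1,\dots,q\}^h$;
- permutations $\pi_1,\dots,\pi_h$ of $\{1,\dots,q\}$;
- a vector $x\in\mathbb R^{k^2}$ with exactly one nonzero entry, equal to $k^{-1/2}$, in each of $k$ blocks of length $k$.

Define isometries on $\mathbb R^m$ by $Ue_v=e_v\otimes u_v\otimes(1,1)^\top/\sqrt k$ and $V=O_\pi\otimes x$. Set

$$\Theta_1=\Theta_0+\begin{pmatrix}U(\mu^2I+\gamma^2A)U^\top&\mu UV^\top\\\mu VU^\top&0\end{pmatrix}.$$

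Since $\|A\|=1$ and $A\succeq0$, we have $\|\Theta_1-\Theta_0\|\ge\gamma^2=2c_0$.

We check that both matrices lie in $\mathcal U(s,\omega)$ for large $h$, where $s=(r+1)k$ and $\omega=2\mu$.

- *Sparsity.* Rows in the first block have at most $rk+k$ nonzero entries. Rows in the second have at most $m+k$.
- *Spectrum.* Since $\|\Gamma\|\le4a\ell r\sqrt k\to0$ and $\mu\to0$, both matrices are within $3\gamma$ of $I$.
- *Weak mass.* The perturbation of the first diagonal block is supported within the support of $\Gamma$, and its entries are at most $1/k\le\ell$ in magnitude. That block therefore has no nonzero weak entries. The off-diagonal blocks contribute at most $\mu$ per row, and the second diagonal block contributes at most $ma\ell\le\mu$.

Finally, $m^2\le s\le2m^{2+\varepsilon/10}$ and $\log s\asymp h^2$. These give the stated relations among $s,n,d,\omega,p$.

### D.2 Overlap of Two Alternatives

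Whiten the observations by $\Theta_0^{1/2}$, which preserves polynomial degree. Let $\mathcal E=\operatorname{diag}(U,V)$. We have $\Gamma U=0$, $(\Omega^{1/2}\otimes I)V=V\Omega^{1/2}$, and $\mu^2I+\gamma^2A=\mu^2\Omega+\gamma^2A_\le$. Hence the whitened covariance under $\Theta_1$ is $I+\Delta$, where $\Delta=\mathcal EK\mathcal E^\top$ and

$$K=\begin{pmatrix}I+\gamma^2A_\le+\mu^2\Omega&\mu\Omega^{1/2}\\\mu\Omega^{1/2}&I\end{pmatrix}^{-1}-I.$$

The blocks of $K$ are deterministic and radial, and $\|K\|\le1/4$ for large $h$. The Schur complement formula gives $K_{11}=(I+\gamma^2A_\le)^{-1}-I$. This matrix is negative semidefinite of rank $r$, so its constant diagonal has magnitude at most $r/m$.

Let primes denote an independent draw. Then

$$G:=\mathcal E^\top\mathcal E'=\operatorname{diag}\big(\operatorname{diag}(g),\ \chi O_\sigma\big),$$

where $g_v=2\langle u_v,u_v'\rangle/k$, $\chi=\langle x,x'\rangle$ and $\sigma=\pi^{-1}\pi'$ are independent. Expanding $\operatorname{tr}(KGKG^\top)$ gives

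$$\operatorname{tr}(\Delta\Delta')=g^\top(K_{11}\circ K_{11})g+2\chi\sum_vg_v(K_{12}^2O_\sigma)_{vv}+\chi^2\operatorname{tr}K_{22}^2.\tag{D.2}$$

For unit $y$ and integers $i\ge1$, Khintchine's inequality gives $\|\langle y,g\rangle\|_{L^i}\le C\sqrt{i/k}$. The variable $k\chi\sim\mathrm{Bin}(k,1/k)$ and each fixed point count have factorial moments at most one. Their $L^i$ norms are therefore at most $i$.

The matrix $K_{11}\circ K_{11}$ is positive semidefinite with trace at most $r^2/m$. Diagonalize it for the first term of (D.2), and use (D.1) for the second. By Minkowski's inequality, the three terms have $L^{2p}$ norms at most

$$\frac{Cp\,r^2}{mk},\qquad\frac{Cp^{3/2}(2p+2)^h}{k^{3/2}},\qquad\frac{Cp^2m}{k^2}.$$

Since $\log m\le p\le k$, the variable $\|G\|\le\max_v|g_v|+\chi$ has $L^{8p}$ norm at most $C\sqrt{p/k}$.

Put $Z=|\operatorname{tr}(\Delta\Delta')|+m\|G\|^4$. Using $k=m^2$, $p=m^{o(1)}$ and $(2p+2)^h\le m^{\varepsilon/20+o(1)}$, we obtain for large $h$

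$$\|Z\|_{L^{2p}}\le Cp^2\big(r^2+(2p+2)^h\big)m^{-3}\le m^{-3+\varepsilon/4}.\tag{D.3}$$

Also, $KGKG^\top$ has order $2m$ and $\|G\|\le1$. Thus

$$|\operatorname{tr}((\Delta\Delta')^i)|\le2m(\|G\|^2/16)^i\le4^{-i}Z\qquad(i\ge2).\tag{D.4}$$

### D.3 Low-Degree Polynomials

Let $L_\Delta$ be the likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$, and take inner products under the latter law. A Gaussian integral gives $\langle L_\Delta,L_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-1/2}$.

The Ornstein–Uhlenbeck operator with correlation $\sqrt z$ maps $L_\Delta$ to $L_{z\Delta}$ and multiplies Hermite components of degree $2i$ by $z^i$. Odd components vanish. So the inner product of the degree-$2i$ components of $L_\Delta^{\otimes n}$ and $L_{\Delta'}^{\otimes n}$ is the coefficient of $z^i$ in

$$\det(I-z\Delta\Delta')^{-n/2}=\exp\Big(\frac n2\sum_{i\ge1}\frac{z^i}{i}\operatorname{tr}((\Delta\Delta')^i)\Big).$$

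By (D.4), this series is dominated coefficientwise by $(1-z)^{-nZ}$. The coefficients of the latter through degree $p$ sum to $\prod_{i=1}^p(1+nZ/i)\le(1+nZ)^p$.

The squared advantage is the squared norm of the nonconstant low-degree part of $\mathbb EL_\Delta^{\otimes n}$. It is therefore at most

$$\mathbb E(1+nZ)^p-1\le\exp\big(pn\|Z\|_{L^p}\big)-1,$$

which tends to zero by (D.3). This proves part 1.

### D.4 Statistical Queries

Let $Y=-\frac12\log\det(I-\Delta\Delta')$. By (D.4), $|Y|\le Z$. The eigenvalues of $KGKG^\top$ have modulus at most $1/16$, and their moduli sum to at most $\|G\|_F^2/16$. Hence also $|Y|\le\|g\|^2+m\chi$.

Since $pm/k\to0$, the sub-Gaussian and binomial moment generating functions give $\mathbb Ee^{2p|Y|}\le2$ for large $h$. By Cauchy–Schwarz, $\|e^Y-1\|_{L^p}\le2\|Z\|_{L^{2p}}$.

Fix a query $\phi$ with null mean $\bar\phi_0$ and null variance $\nu$. Under $\Delta$, its mean is $\bar\phi_1=\bar\phi_0+\delta$, where $\delta=\langle\phi-\bar\phi_0,L_\Delta-1\rangle$. Since $p$ is even,

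$$\mathbb E\delta^p=\big\langle(\phi-\bar\phi_0)^{\otimes p},\ \mathbb E(L_\Delta-1)^{\otimes p}\big\rangle\le\big(\nu\,\|e^Y-1\|_{L^p}\big)^{p/2}.$$

By Markov's inequality and (D.3), $\delta^2\le\nu/(2n)$ except with prior probability at most $e^{-2p}$. Since

$$\nu\le\bar\phi_0(1-\bar\phi_0)\le\bar\phi_1(1-\bar\phi_1)+|\delta|,$$

that inequality implies $|\delta|\le\max\{1/n,\sqrt{\bar\phi_1(1-\bar\phi_1)/n}\}$. The null mean is then a valid answer under $\Theta_1$.

Fix the algorithm's random seed and consider the at most $e^p$ queries it makes when given null means. With prior probability at least $1-e^{-p}$, the same transcript is valid under $\Theta_1$. One output cannot be at distance less than $c_0$ from both matrices. The two success probabilities therefore sum to at most $1+e^{-p}<4/3$, which proves part 2. ∎
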